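# Sublinear Single-Level Reformulations of Binary Bilevel Programs using Checksums

Claude

*Autonomous unpublished manuscript*

**Abstract** General-purpose single-level reformulations of binary bilevel linear programs enumerate the states that the leader can induce or the responses that the follower may need, often in a decision diagram. We show that an exact reformulation can be polynomially smaller than this enumeration. Our models contain copies of the follower's constraints and force many of them to optimality with one precomputed number, a checksum. Up to factors polynomial in the input length, every program with $N_L$ leader states has an exact binary linear reformulation of size $\sqrt{N_L}$, and every program with $n$ variables has one of size $2^{n/3}$. If only a fixed number $k$ of the follower's constraints involve the leader, size $W^{1-1/(\lceil k/2\rceil+1)}$ suffices, where $W$ is the least width of a follower-first decision diagram for the value function. For $k\le 2$ this is $\sqrt W$. These bounds concern the size of the model, not the time to build it. We prove that the square root and the exponent $n/3$ are optimal among reformulations that use the follower's constraints as a black box. We also give a conditional lower bound for large $k$ and extend the constructions to the pessimistic setting.

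**Keywords** Bilevel Optimization · Integer Programming · Decision Diagrams · Formulation Size

**Mathematics Subject Classification (2020)** 90C10 · 91A65 · 90C60 · 68Q17

## 1 Introduction

In a bilevel program, a leader commits to a decision and a follower answers by solving an optimization problem that depends on it. If the follower solves a linear program, duality turns the requirement that the answer be optimal into a small set of constraints. No such device is expected for integer followers. Bilevel knapsack problems are already $\Sigma_2^p$-hard [6], so a compact and efficiently computable single-level model would collapse the polynomial hierarchy; see also [9]. This leaves open how large an exact single-level model has to be.

The general-purpose models that we know of rely on enumeration. Lozano and Smith [20] add constraints for each relevant follower response. Vásquez, Lozano, and van Hoeve [27] store the responses in a decision diagram and dualize a flow problem over it. Lozano, Bergman, and Cire [19] enumerate the right-hand sides, or states, that the leader can induce, generalizing an approach for knapsack followers [4]. Further flow-based models appear in [18,28]. The models of [27] and [19] grow at least linearly with their diagrams, and both diagrams can have $2^{n/2}$ nodes on the same program with $n$ variables.

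In this work, we show that the model can be much smaller than the diagram. Suppose that $y^1,\dots,y^T$ are feasible responses to $T$ leader decisions. If their total cost does not exceed the sum of the $T$ optimal values, then each of them is optimal. One stored number thus certifies $T$ optimality conditions, and a table of length $N$ can be traded for $N/T$ numbers and $T$ copies of the follower's constraints. The main difficulty is to obtain a similar saving relative to the *smallest* diagram, whose few responses are hidden among exponentially many irrelevant ones.

**Contributions** We measure a model by its total encoding length and omit factors polynomial in the input length. Let $k$ be the number of follower constraints that involve the leader.

Our first contribution is a pair of square-root reformulations. Every program with $N_L$ leader states has an exact reformulation of size $\sqrt{N_L}$ (Theorem 1), which leads to size $2^{n/3}$ for all programs with $n$ variables (Corollary 1). A program with $N_F$ follower states has one of size $N_F^{1/2+o(1)}$ when $k=o(\log N_F)$ (Theorem 2).

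Our second and main contribution concerns the least width $W$ of any diagram of the form used in [27] that represents the value function. For every fixed $k$ there is an exact reformulation of size
$$W^{\,1-\frac{1}{\lceil k/2\rceil+1}},$$
where the degree of the omitted polynomial depends on $k$ (Theorem 3). The follower may have any number of further constraints of its own. For $k\le2$, which includes the independent set problem studied in [27], the size is $\sqrt W$.

Our third contribution consists of lower bounds. Among reformulations that access the follower's constraints as a black box, the square root is optimal already for $k=1$, and the exponent $n/3$ is optimal for general programs (Theorem 4). Under the Nondeterministic Strong Exponential Time Hypothesis, a restriction on $k$ is necessary for constructions whose running time is polynomial in the number of binary follower vectors (Theorem 5). We do not know whether the exponent in Theorem 3 is optimal for $k\ge3$.

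As with extended formulations, these are results about size. Computing the checksums requires solving many follower problems in advance, and we make no claim about linear relaxations or solver performance.

We note several related ideas from other areas. Certifying that a list is complete by comparing its length with a stored count is the census technique of complexity theory [15,8], and Theorem 1 is a blockwise, weighted form of it. Trading stored data for evaluations goes back to function inversion [11,30]. That method yields deterministic circuits with exponent $4/5$ [12,22] and has been applied to range searching in implicit sets [1]. Every subset of $\{0,1\}^n$ is the set of binary points of a polytope with an extended formulation that has $O(2^{n/2})$ inequalities [13], but that count ignores the number of coefficients, which ours includes. Other tools are credited where they are used.

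**Organization** Section 2 gives the definitions. Section 3 presents the square-root reformulations, and Section 4 proves the bound in terms of the smallest diagram. Section 5 contains the lower bounds. Section 6 treats the pessimistic setting, and Section 7 concludes.

## 2 Binary Bilevel Programming Definitions

We first define the problem and its reformulations. We then introduce three measures of enumeration and explain how our models are written as linear constraints.

### 2.1 Binary Linear Bilevel Programming Problem

We use the notation of [27], but separate the follower's constraints that involve the leader from those that do not. All data are integer. The optimistic problem is
$$\min\Big\{c_L^\top x+c_F^\top y:\ Ax+By\le a,\ x\in\{0,1\}^{n_L},\ y\in\operatorname*{argmin}_{\bar y\in\mathbb Y(x)}d^\top\bar y\Big\},\tag{1}$$
where
$$Y=\{y\in\{0,1\}^{n_F}:Ey\le e\},\qquad \mathbb Y(x)=\{y\in Y:Dy\le b-Cx\}.$$
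Elements of $Y$ are *responses*. The $k\ge1$ rows of $Dy\le b-Cx$ are the *interaction constraints*. We write $\mathbb Y(\cdot)$ for the set of pairs $(x,y)$ with $y\in\mathbb Y(x)$ and assume that it is nonempty.

Let $n=n_L+n_F$, and let $L\ge n+k$ be the encoding length of the follower's data. The number $d^\top y$ and all entries of $Dy$ and $b-Cx$ have absolute value less than $2^L$. The notation $O^*(\cdot)$ hides a factor $L^{O(1)}$ with an absolute exponent, and $\log$ has base 2.

The value function is $\phi(x)=\min\{d^\top y:y\in\mathbb Y(x)\}$, and the set of optimal pairs is
$$G=\{(x,y)\in\mathbb Y(\cdot):d^\top y=\phi(x)\}.$$
A *reformulation* is a system of linear inequalities with integer coefficients in binary variables $(x,y,z)$ whose solution set projects onto $G$. Adding the leader's objective and constraints gives an exact single-level model of (1). The same reformulation serves for every choice of the leader's data. Its *size* is the number of bits needed to list its nonzero coefficients and right-hand sides with their indices.

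### 2.2 States and Decision Diagrams

A *leader state* is a vector $b-Cx$ with $\mathbb Y(x)\ne\varnothing$. A *follower state* is a vector $Dy$ with $y\in Y$. We denote their numbers by $N_L$ and $N_F$. The state-based model of [19] has one variable per leader state. The exact top-down compilation of [27] creates a node for each follower state that it does not discard as infeasible.

A set of responses is *complete* if it contains an optimal response to every $x$ with $\mathbb Y(x)\neq\varnothing$. Let $W$ be the smallest cardinality of a complete set. Choosing a best response for each state shows that $W\le\min\{N_L,N_F\}$.

The diagrams of [27] are *follower-first*: the layers for $y$ precede those for $x$. A leader decision $x$ blocks some arcs in the leader layers, and each unblocked root–sink path encodes some $y\in\mathbb Y(x)$ and has length $d^\top y$. The leader layers may be contracted into single arcs that test the interaction constraints. We say that an exact or restricted diagram *represents* $\phi$ if its shortest unblocked path has length $\phi(x)$ whenever $\mathbb Y(x)\ne\varnothing$.

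**Proposition 1** *A follower-first diagram that represents $\phi$ has at least $W$ nodes in its last follower layer. With contracted leader layers, width $W$ is attained.*

*Proof* For each node $v$ of that layer, let $y^v$ be encoded by a shortest path from the root to $v$. Given $x$, a shortest unblocked path passes through some $v$. Replacing its first part by the path of $y^v$ keeps it unblocked and does not lengthen it. Hence $y^v$ is optimal for $x$, and the responses $y^v$ form a complete set. Conversely, a complete set gives a contracted diagram with one path per response. □

Diagrams with other variable orders, or built for special structure as in [18], are not covered by Proposition 1. For $k=1$, the number $W$ also equals the number of distinct finite values of $\phi$, since for each value it suffices to keep a response of that cost with smallest $Dy$. In that case even the reduced networks of [19] have at least $W$ terminal nodes.

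*Example 1* Let $n_L=n_F=p$, read $x$ and $y$ as integers in binary notation, and suppose $0\in Y$. The follower maximizes $y$ subject to $y\le x$ and $y\in Y$. Then $k=1$, $N_L=2^p$, and $W=N_F=|Y|$, which can be as large as $2^{n/2}$. □

### 2.3 From Circuits to Linear Constraints

We describe each reformulation as a list of conditions on $x$, $y$, and auxiliary bits, and bound the size of a Boolean circuit that checks them. A gate $w=\neg(u\wedge v)$ is expressed by
$$u+w\ge1,\qquad v+w\ge1,\qquad u+v+w\le2.$$
A circuit with $s$ gates and inputs therefore gives a linear system of size $O(s\log s)$. In all our constructions $\log s=O^*(1)$.

We use three standard circuits. Testing membership in $Y$ or $\mathbb Y(\cdot)$ takes $O^*(1)$ gates. Reading a row with a variable index from a fixed table with $m$ rows of $O^*(1)$ bits takes $O^*(m)$ gates. Sorting $m$ records of $O^*(1)$ bits also takes $O^*(m)$ gates [2].

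## 3 Square-Root Reformulations

We begin with a case in which the model can be written out directly.

*Example 2* Suppose that $\mathbb Y(x)\ne\varnothing$ for all $x$, as in Example 1. Split $x=(x',x'')$ into halves, whose assignments we denote by $\beta$ and $\alpha$, and let $\sigma_\beta=\sum_\alpha\phi(\beta,\alpha)$. With binary variables $\lambda_\beta$, consider
$$\begin{aligned}
&y\in\mathbb Y(x),\qquad y^\alpha\in\mathbb Y(x',\alpha)\quad\forall\alpha, &&\text{(2a)}\\
&\textstyle\sum_\beta\lambda_\beta=1,\qquad \sum_\beta\lambda_\beta\,\beta=x', &&\text{(2b)}\\
&\textstyle\sum_\alpha d^\top y^\alpha\le\sum_\beta\sigma_\beta\lambda_\beta, &&\text{(2c)}\\
&d^\top y\le d^\top y^\alpha+\|d\|_1\,\|x''-\alpha\|_1\quad\forall\alpha. &&\text{(2d)}
\end{aligned}$$
The term $\|x''-\alpha\|_1$ is linear in the binary vector $x''$. The checksum constraint (2c) forces every $y^\alpha$ to be optimal, and (2d) then states that $d^\top y\le\phi(x)$. The size is $O^*(2^{n_L/2})$. □

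### 3.1 Checksums over Leader States

In general the leader states have no product structure, and we cannot afford to store them. We let the model list them and verify the list with a count.

**Theorem 1** *Every program (1) has a reformulation of size $O^*(\sqrt{N_L})$.*

*Proof* Let $T=\lceil\sqrt{N_L}\rceil$. Sort the leader states lexicographically and split them into at most $T$ consecutive blocks of at most $T$ states. For each block, a table stores its first and last state, its cardinality $m$, and the sum $\sigma$ of the follower's optimal values at its states.

The reformulation selects a row of the table and pairs $(x^i,y^i)\in\mathbb Y(\cdot)$, $i=1,\dots,m$, such that

1. the states $b-Cx^i$ increase strictly in lexicographic order and lie between the first and last state of the block;
2. $\sum_{i=1}^m d^\top y^i\le\sigma$;
3. $(x,y)=(x^i,y^i)$ for some $i$.

A circuit with $T$ slots for pairs, of which the first $m$ are used, checks these conditions with $O^*(T)$ gates.

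By condition 1, the pairs exhibit $m$ distinct leader states of the block, and hence all of them. Thus $\sum_i\phi(x^i)=\sigma$. Since $d^\top y^i\ge\phi(x^i)$ for each $i$, condition 2 forces equality throughout, and $(x,y)\in G$.

Conversely, let $(x,y)\in G$. Select the block containing $b-Cx$, use $(x,y)$ for this state, and use any optimal pair for each other state. □

**Corollary 1** *Every program (1) has a reformulation of size $O^*(\min\{2^{n_L/2},2^{n_F}\})$, and hence of size $O^*(2^{n/3})$.*

*Proof* Theorem 1 gives the first term, because $N_L\le2^{n_L}$. For the second, a circuit checks that $y\in\mathbb Y(x)$ and that none of the $2^{n_F}$ binary vectors is both feasible for $x$ and cheaper than $y$. Finally, $\min\{n_L/2,n_F\}\le n/3$. □

### 3.2 Checksums over Follower States

A leader decision has one state, but it may admit most of the follower states. To confine the comparison to a few blocks, we arrange the follower states in a range tree [3].

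**Theorem 2** *Let $\Delta=\lceil\frac12\log N_F\rceil$ and $\Lambda=\sum_{j=0}^{k}\binom{\Delta}{j}$. Every program (1) has a reformulation of size $O^*(\Lambda^2\sqrt{N_F})$, which can be constructed in time polynomial in $2^{n_F}$ and $L$.*

*Proof* Let $P$ be the set of follower states, and let $c(p)=\min\{d^\top y:y\in Y,\ Dy=p\}$. For $t=b-Cx$ we have
$$\phi(x)=\min\{c(p):p\in P,\ p\le t\}.\tag{3}$$
Let $\prec_i$ be the total order on $\mathbb Z^k$ that compares coordinate $i$ first and breaks ties lexicographically. A *box* is an intersection of $k$ intervals, one in each order. Set $T=\lceil\sqrt{N_F}\rceil$.

*The tree.* Nodes are pairs $(Q,i)$ with $Q\subseteq P$, and the root is $(P,1)$. A node is a leaf if $|Q|\le T$ or $i=k+1$. Otherwise, let $Q^-$ consist of the first $\lceil|Q|/2\rceil$ elements of $Q$ under $\prec_i$, let $\mu$ be the last of them, and let $Q^+=Q\setminus Q^-$. The children are $(Q^-,i)$, $(Q^+,i)$, and $(Q^-,i+1)$. In each leaf with $i=k+1$ we keep only one state, of minimum cost $c(p)$.

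The set of every leaf has at most $T$ elements and is the intersection of $P$ with a box. The depth is at most $\Delta$, and the index $i$ increases at most $k$ times along a path. Hence there are at most $2^{\Delta+1}\Lambda\le4\Lambda\sqrt{N_F}$ nodes.

*The search.* Given $t$, start at the root. At an inner node $(Q,i)$, visit $(Q^-,i)$ if $t_i<\mu_i$. Otherwise visit $(Q^+,i)$ and $(Q^-,i+1)$. The first case discards only states with $p_i>t_i$. By induction, all states of a visited node $(Q,i)$ satisfy $p_j\le t_j$ for $j<i$. In particular, nothing is lost by keeping only the cheapest state when $i=k+1$. If $\mathbb Y(x)\ne\varnothing$, some visited leaf therefore contains a minimizer of (3).

A visited node is determined by $t$, its depth, and the steps at which the index increased. Thus at most $(\Delta+1)\Lambda$ nodes are visited.

*The reformulation.* A table stores $\mu$, $i$, and the children of each inner node. For each leaf it stores a box, the cardinality $m=|Q|$, and the checksum $\sigma=\sum_{p\in Q}c(p)$. We require $y\in\mathbb Y(x)$. For each visited leaf we require responses $y^1,\dots,y^m\in Y$ such that

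1. the states $Dy^j$ lie in the box and increase strictly in lexicographic order;
2. $\sum_j d^\top y^j\le\sigma$;
3. no $j$ satisfies both $Dy^j\le t$ and $d^\top y^j<d^\top y$.

Conditions 1 and 2 hold exactly when the list gives, in order, a cheapest response for every state of the leaf. Condition 3 then holds at all visited leaves if and only if $d^\top y\le\phi(x)$.

The circuit reserves one table lookup and $T$ slots for each of the at most $(\Delta+1)\Lambda$ patterns of steps. This gives $O^*(\Lambda^2\sqrt{N_F})$ gates. The table is computed by enumerating $Y$. □

For $0<\delta\le1$ we have $\Lambda\le\delta^{-k}(1+\delta)^\Delta$. Hence $k\le\delta\log N_F$ implies $\Lambda\le N_F^{\delta\log(\mathrm e/\delta)}$, and the size is $O^*(N_F^{1/2+o(1)})$ when $k=o(\log N_F)$. In the same way, it is $O^*(2^{(1/2+o(1))n_F})$ when $k=o(n_F)$.

## 4 Reformulations Smaller than the Smallest Diagram

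The width $W$ can be exponentially smaller than both $N_L$ and $N_F$. Counting then no longer works, because the model can check that a response is feasible but not that it belongs to a particular complete set.

Our construction for this case has three components. We first find a small family of zones, each of which needs only a few responses. We then define an auxiliary maximization problem whose optimal solutions all list enough responses for a given zone, so that its optimal value can serve as a checksum. Finally, we check the constraints of this problem with a circuit of nearly linear size.

Throughout this section $k$ is fixed, $h=\lceil k/2\rceil$, and $\Omega=\{-2^L,\dots,2^L\}^{k+1}$. For a response $y'$ and a pair $s=(x,y)\in\mathbb Y(\cdot)$, define the following points of $\Omega$:
$$\rho(y')=(Dy',\,d^\top y'),\qquad \tau(s)=(b-Cx,\,d^\top y),\qquad q(s)=(b-Cx,\,d^\top y-1).$$
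We say that $y'$ *covers* $s$ if $\rho(y')\le\tau(s)$, that is, if $y'$ is feasible for $x$ and at least as good as $y$. A list covers $s$ if one of its members does. A complete set covers every pair. Because $d$ is integer,
$$s\in G\iff\text{no }y'\in Y\text{ satisfies }\rho(y')\le q(s).\tag{4}$$
The *zone* of $u\in\Omega$ is $Z(u)=\{s\in\mathbb Y(\cdot):\tau(s)\le u\}$.

### 4.1 Zones that Need Few Responses

An orthant $\{z\in\mathbb R^m:z_i<v_i\ \forall i\}$, with $v_i=+\infty$ allowed, is *empty* for a point set if it contains none of the points. We use the following known bound: for fixed $m\ge2$, a set of $r\ge 1$ points in $\mathbb R^m$ has $O(r^{\lfloor m/2\rfloor})$ inclusion-maximal empty orthants [16]; see also [17, Sect. 5.1]. Ties between coordinates are harmless, since a small perturbation does not decrease this number. The next proposition is the usual sampling construction of a shallow cutting [10,21].

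**Proposition 2** *Let $r\ge1$ be an integer and $T=\lceil(k+1)(L+2)W/r\rceil$. There is a set $U\subseteq\Omega$ of $O(r^h)$ points such that*

(a) *for each $u\in U$, some list of $T$ responses covers all pairs in $Z(u)$;*

(b) *for each $s\in G$, some $u\in U$ satisfies $q(s)\le u$.*

*Proof* Let $R^*$ be a complete set of cardinality $W$. Call $u\in\Omega$ *heavy* if more than $T$ responses $y'\in R^*$ satisfy $\rho(y')\le u$. Draw $r$ responses from $R^*$ independently and uniformly. Call $u$ *free* if no sampled $y'$ satisfies $\rho(y')\le u$.

A heavy point is free with probability at most $\exp(-rT/W)\le\exp(-(k+1)(L+2))$. Since $|\Omega|\le2^{(k+1)(L+2)}$, there is a sample for which no heavy point is free. Fix it, and let $U$ be the set of componentwise maximal free points.

For $u\in U$, consider the orthant defined by $z_i<u_i+1$ for all $i$ with $u_i<2^L$. It is empty for the sampled points $\rho(y')$. It is also maximal: for each such $i$, the maximality of $u$ gives a sampled point whose $i$th coordinate is $u_i+1$ and whose other coordinates are at most those of $u$. Distinct points of $U$ give distinct orthants, so $|U|=O(r^{\lfloor(k+1)/2\rfloor})=O(r^h)$.

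Each $s\in Z(u)$ is covered by some $y'\in R^*$, which satisfies $\rho(y')\le\tau(s)\le u$. As $u$ is not heavy, at most $T$ responses arise in this way. Padding the list, with repetitions allowed, proves (a). If $s\in G$, then $q(s)$ is free by (4), which proves (b). □

### 4.2 A Checksum for a Zone

We identify pairs $(x,y)$ with vectors in $\mathbb F_2^n$. Let $\mathcal H_1,\dots,\mathcal H_M\subseteq\mathbb F_2^n$ be *test sets*, each defined by at most $n+1$ affine equations over $\mathbb F_2$. For $u\in\Omega$, the auxiliary problem $\Pi(u)$ has rounds $j=1,\dots,n+1$. In round $j$ it chooses a list $R_j$ of $T$ responses, a set $I_j\subseteq\{1,\dots,M\}$, and a pair $s_{ji}$ for each $i\in I_j$:
$$\begin{aligned}
\max\ \ &\textstyle\sum_{j=1}^{n+1}(M+1)^{n+1-j}\,|I_j| &&&&\text{(5a)}\\
\text{s.t.}\ \ &s_{ji}\in Z(u)\cap\mathcal H_i &&\forall j,\ i\in I_j, &&\text{(5b)}\\
&R_j\text{ covers }s_{ji} &&\forall j,\ i\in I_j, &&\text{(5c)}\\
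&\text{none of }R_1,\dots,R_{j-1}\text{ covers }s_{ji} &&\forall j,\ i\in I_j. &&\text{(5d)}
\end{aligned}$$
The problem is feasible, since all $I_j$ may be empty. Its objective maximizes $(|I_1|,\dots,|I_{n+1}|)$ lexicographically.

We show that, for suitable test sets, every round of an optimal solution halves the number of uncovered pairs. The proof uses the hashing of Valiant and Vazirani [26]. Halving by sampling is familiar from learning with an NP oracle [5].

**Proposition 3** *For every $T\ge 1$ there are $M=O^*(T)$ test sets with the following property. If some list of $T$ responses covers all pairs in $Z(u)$, then in every optimal solution of $\Pi(u)$ the lists $R_1,\dots,R_{n+1}$ together cover all pairs in $Z(u)$.*

*Proof* Let $\mathcal Z$ be the family of sets obtained from a zone by deleting the pairs covered by a list of at most $(n+1)T$ responses. Then
$$|\mathcal Z|\le|\Omega|\,(2^n+1)^{(n+1)T},$$
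so $\ln|\mathcal Z|=O^*(T)$. We first choose the test sets so that
$$Z,Z'\in\mathcal Z,\ \ Z'\subseteq Z,\ \ |Z'|>|Z|/2\quad\Longrightarrow\quad\varnothing\ne\mathcal H_i\cap Z\subseteq Z'\ \text{ for some }i.\tag{6}$$

Draw $\ell$ uniformly from $\{1,\dots,n+1\}$, and let $\mathcal H$ be the solution set of $\ell$ independent, uniformly random affine equations. Given $\ell$, each vector lies in $\mathcal H$ with probability $2^{-\ell}$, and these events are pairwise independent.

Fix $Z$ and $Z'$ as in (6), so that $Z\neq\varnothing$. Exactly one value of $\ell$ satisfies $2^{\ell-2}<|Z|\le2^{\ell-1}$. Conditioned on this value, each $s\in Z$ satisfies
$$\Pr[\mathcal H\cap Z=\{s\}]\ge2^{-\ell}\big(1-|Z|2^{-\ell}\big)\ge2^{-\ell-1}.$$
These events are disjoint and $|Z'|>2^{\ell-3}$. Hence $\mathcal H\cap Z$ is a single element of $Z'$ with unconditional probability at least $1/(16(n+1))$. Take $M=\lceil32(n+1)\ln|\mathcal Z|\rceil+1$ independent copies of $\mathcal H$. Then (6) fails with probability at most $|\mathcal Z|^2\exp(-M/(16(n+1)))<1$. We fix test sets that satisfy (6).

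Now consider an optimal solution of $\Pi(u)$. For $j=1,\dots,n+2$, let $Z_j\in\mathcal Z$ be the set of pairs in $Z(u)$ that none of $R_1,\dots,R_{j-1}$ covers. For $j\le n+1$, constraints (5b) and (5d) give
$$I_j\subseteq J_j:=\{i:\mathcal H_i\cap Z_j\ne\varnothing\}.$$
We claim that $I_j=J_j$. Otherwise, keep the earlier rounds and replace $R_j$ by a list that covers all of $Z(u)$. Replace $I_j$ by $J_j$, choose any $s_{ji}\in\mathcal H_i\cap Z_j$ for $i\in J_j$, and make all later index sets empty. This solution is feasible and lexicographically better, a contradiction.

Thus every nonempty set $\mathcal H_i\cap Z_j$ contains the pair $s_{ji}$, which lies outside $Z_{j+1}$ by (5c). Applying (6) to $Z_j$ and $Z_{j+1}$ yields $|Z_{j+1}|\le|Z_j|/2$. Since $|Z_1|\le2^n$, the set $Z_{n+2}$ is empty. □

### 4.3 Checking Coverage in Nearly Linear Size

Comparing every listed response with every pair in (5c) and (5d) would take on the order of $T^2$ gates and cancel the saving. We use the standard reduction of comparisons to equalities of prefixes instead.

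**Proposition 4** *Let $m=2^{O(L)}$. There is a circuit with $O^*(m(L+2)^{k+1})$ gates that receives two lists of at most $m$ points of $\Omega$ and decides, for each point $\tau$ of the second, whether some point $\rho$ of the first satisfies $\rho\le\tau$.*

*Proof* Add $2^L$ to every coordinate in the first list and $2^L+1$ to every coordinate in the second, and write the results with $L+2$ bits. The original points satisfy $\rho\le\tau$ if and only if, for each coordinate $i$, there is a possibly empty string $w_i$ such that the shifted $\rho_i$ begins with $w_i0$ and the shifted $\tau_i$ begins with $w_i1$.

There are $(L+2)^{k+1}$ choices for the lengths of $w_1,\dots,w_{k+1}$. Fix one, and give each point the key formed by its prefixes of these lengths. A point of the first list is *live* if all bits immediately following its prefixes are 0. A point of the second list is live if they are all 1.

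Sort the points by key, placing the first list before the second among equal keys. One scan marks each live $\tau$ that is preceded by a live $\rho$ with the same key. A second sort restores the original order. This takes $O^*(m)$ gates. The output is the disjunction of the marks over all choices of lengths. □

### 4.4 Single-Level Reformulation

**Theorem 3** *For every fixed $k$, every program (1) with $k$ interaction constraints has a reformulation of size*
$$O\Big(W^{\,1-\frac1{\lceil k/2\rceil+1}}\;L^{k+O(1)}\Big).$$
*In particular, the size is $O^*(\sqrt W)$ for $k\le2$.*

*Proof* Let $r=\lceil W^{1/(h+1)}\rceil$. Take $U$ and $T$ from Proposition 2 and the test sets from Proposition 3. A table stores each $u\in U$ together with the optimal value $\sigma_u$ of $\Pi(u)$. The reformulation requires $s=(x,y)\in\mathbb Y(\cdot)$. It selects a row $(u,\sigma_u)$ and a feasible solution of $\Pi(u)$ such that

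1. $q(s)\le u$;
2. the objective (5a) is at least $\sigma_u$;
3. no response $y'$ in $R_1,\dots,R_{n+1}$ satisfies $\rho(y')\le q(s)$.

Suppose that $s\in G$. Proposition 2(b) provides a row that satisfies condition 1. Any optimal solution of $\Pi(u)$ satisfies condition 2, and condition 3 follows from (4).

Conversely, suppose that the conditions hold but some $\bar y\in\mathbb Y(x)$ has $d^\top\bar y<d^\top y$. The pair $\bar s=(x,\bar y)$ satisfies $\tau(\bar s)\le q(s)\le u$, so $\bar s\in Z(u)$. By condition 2, the selected solution of $\Pi(u)$ is optimal. Propositions 2(a) and 3 then give a listed response $y'$ with $\rho(y')\le\tau(\bar s)\le q(s)$. This contradicts condition 3, and hence $s\in G$.

It remains to bound the size. Each $\sigma_u$ has $O^*(1)$ bits, so the lookup takes $O^*(r^h)$ gates. The test sets do not depend on $u$, so a single copy of (5), with $u$ as an input, serves all rows. It has $(n+1)T$ slots for responses and $(n+1)M$ slots for pairs, with one bit per pair to indicate whether $i\in I_j$. Constraints (5c) and (5d) need at most two applications of Proposition 4 per round, each with $m=O^*(T)$. All other checks take $O^*(T)$ gates. The bound follows from $r^h=O(W^{h/(h+1)})$ and $T=O^*(W^{h/(h+1)})$. □

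The proof applies to any complete set, with $W$ replaced by its cardinality. It can therefore start from any follower-first diagram that represents $\phi$.

## 5 Lower Bounds

An unconditional superpolynomial lower bound for arbitrary reformulations would separate NP from coNP. We prove an unconditional bound for black-box reformulations, and a conditional bound without the black-box restriction.

### 5.1 Black-Box Reformulations

Let $\mathcal O$ be $Y$ or $\mathbb Y(\cdot)$. A *call* to $\mathcal O$ is a constraint $\zeta=\mathbb 1(s\in\mathcal O)$, where $\zeta$ is a variable and $s$ is a tuple of variables. A *reformulation with calls* may contain such constraints besides linear ones. Each call is charged only for the indices of its variables. The system may depend on the instance in an arbitrary way.

Theorems 1–3 use $Ey\le e$ only to test membership in $Y$. With calls to $Y$, they hold with $L$ equal to the encoding length of $(C,D,b,d)$. Likewise, with calls to $\mathbb Y(\cdot)$, Corollary 1 holds with $L$ equal to $n$ plus the encoding length of $d$. For this, use $x$ in place of $b-Cx$ in the proof of Theorem 1.

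The next proposition is a variant of a bound on prediction from certificates [23,25]. Its proof uses the random-order argument of Paturi, Pudlák, and Zane [24]. Let $V$ and $K$ be finite nonempty sets. We draw $f:V\to K\cup\{\bot\}$ with independent values, each equal to $\bot$ with probability $1/2$ and otherwise uniform in $K$.

**Proposition 5** *Let $T\le|K|/2$, and let $\mathcal C$ be a family of such functions with the following property. Whenever $f\in\mathcal C$ and $f(v)=\bot$, there is a set $Q_{f,v}\subseteq V\times K$ of at most $T$ elements such that every $g\in\mathcal C$ whose graph agrees with that of $f$ on $Q_{f,v}$ has $g(v)=\bot$. Then*
$$\Pr\big[f\in\mathcal C\ \text{ and }\ |f^{-1}(\bot)|\ge|V|/2\big]\le(3/4)^{|V|/(2T+2)}.$$

*Proof* Assume $\mathcal C\ne\varnothing$ and fix an order $\pi$ of $V$. For $f\in\mathcal C$ and $v\in V$, consider the values $g(v)$ of those $g\in\mathcal C$ that agree with $f$ before $v$. Let $p_v(f,\pi)$ be the probability of this set of values. Drawing the values in the order $\pi$, each conditioned to lie in the corresponding set, defines a distribution on $\mathcal C$. Therefore
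$$\sum_{f\in\mathcal C}\Pr[f]\prod_{v\in V}p_v(f,\pi)^{-1}=1.\tag{7}$$

Call $v$ *late* if $f(v)=\bot$ and every other element of $V$ that occurs in $Q_{f,v}$ precedes $v$. Let $v$ be late, and let $g\in\mathcal C$ agree with $f$ before $v$. Unless $(v,g(v))\in Q_{f,v}$, the two graphs agree on $Q_{f,v}$, and so $g(v)=\bot$. It follows that
$$p_v(f,\pi)\le\frac12+\frac{T}{2|K|}\le\frac34.$$
For a uniformly random order, each $v\in f^{-1}(\bot)$ is late with probability at least $1/(T+1)$. Averaging (7) over $\pi$ and applying Jensen's inequality gives
$$\sum_{f\in\mathcal C}\Pr[f]\,(4/3)^{|f^{-1}(\bot)|/(T+1)}\le1,$$
which implies the claim. □

**Theorem 4** *Let $p\ge1$ and $S,T\ge0$ be integers with $(S+2)(T+1)\le2^p/5$.*

(a) *There is a program with $k=1$, $n=3p+1$, $W=N_L=2^p$, and $N_F\le2^{p+1}$ that has no reformulation of size at most $S$ with at most $T$ calls to $Y$. Its data $(C,D,b,d)$ have encoding length $O(p^2)$.*

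(b) *For every $n_F\ge2$ with $T\le2^{n_F-2}$, there is a program with $n_L=p$ leader variables, $n_F$ follower variables, and $\|d\|_1=1$ that has no reformulation of size at most $S$ with at most $T$ calls to $\mathbb Y(\cdot)$.*

*Proof* Let $V=\{0,1\}^p$, whose elements we also read as integers. In each part we define a program for every $f$. This is possible because every set of binary vectors can be described by linear inequalities.

For (a), let $K=\{0,1\}^p$, so that $T\le|K|/2$. We modify Example 1 by writing $y=(v,\epsilon,w)\in V\times\{0,1\}\times K$ and setting
$$Y=\{(v,0,0):v\in V\}\cup\{(v,1,f(v)):f(v)\ne\bot\}.$$
The follower maximizes $2v+\epsilon$ subject to $2v+\epsilon\le2x+1$. Every optimal response has $v=x$, which gives the stated parameters. The response $(x,0,0)$ is optimal for $x$ if and only if $f(x)=\bot$.

For (b), let $K=\{0,1\}^{n_F-1}$ and $y=(\epsilon,w)$. The set $\mathbb Y(x)$ consists of $(0,0)$ and, if $f(x)\ne\bot$, also $(1,f(x))$. The follower maximizes $\epsilon$. The response $(0,0)$ is optimal for $x$ if and only if $f(x)=\bot$.

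In either case, fix a system with at most $T$ calls, and let $\mathcal C$ be the set of functions for which it is a reformulation. If $f\in\mathcal C$ and $f(x)=\bot$, the system has a solution that extends the optimal pair just described. In this solution, the outcome of each call is either independent of $f$ or determined by whether one pair $(v,w)$ lies in the graph of $f$. Let $Q_{f,x}$ collect these pairs. The solution remains feasible for each $g\in\mathcal C$ whose graph agrees with that of $f$ on $Q_{f,x}$, so $g(x)=\bot$. Hence Proposition 5 applies.

There are fewer than $2^{S+1}$ systems of size at most $S$. If every $f$ had a reformulation among them with at most $T$ calls, then
$$\tfrac12\le\Pr\big[|f^{-1}(\bot)|\ge2^{p-1}\big]\le2^{S+1}(3/4)^{2^p/(2T+2)}.$$
This gives $(S+2)(T+1)\ge2^{p-1}\log(4/3)>2^p/5$, a contradiction. □

A system has no more calls than its size. Part (a) thus gives size $\Omega(\sqrt W)$, which matches Theorem 1, Theorem 2 for fixed $k$, and Theorem 3 for $k\le2$ up to factors polynomial in $\log W$. Part (b) gives size $\Omega(\min\{2^{n_L/2},2^{n_F}\})$, which matches Corollary 1 and equals $\Omega(2^{n/3})$ for $n_L=2n_F$. The feasible sets in the proof have exponentially long descriptions. The theorem therefore does not exclude smaller models that exploit a short description.

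### 5.2 Many Interaction Constraints

The Nondeterministic Strong Exponential Time Hypothesis (NSETH) [7] states that for every $\gamma>0$ there is a $w$ such that the unsatisfiable $w$-CNF formulas with $\nu$ variables cannot be recognized in nondeterministic time $O(2^{(1-\gamma)\nu})$.

We also use the sparsification lemma [14]. For all $w$ and $\eta>0$ there is a $c'$ such that every $w$-CNF formula can be rewritten, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ formulas in $w$-CNF with at most $c'\nu$ clauses each. The reduction below splits the variables as in [29].

**Theorem 5** *Assume NSETH. For all $\varepsilon\in(0,1)$ and $\alpha\ge1$ there is a $c$ such that no deterministic algorithm computes, for every program with $k\le c\,n_F$, a reformulation of size at most $2^{(1-\varepsilon)n_F}L^\alpha$ in time $(2^{n_F}L)^\alpha$.*

*Proof* Suppose that for some $\varepsilon$ and $\alpha$ such an algorithm exists for every $c$. Let $\delta=1/(2\alpha)$ and $\eta=\varepsilon\delta/2$. Sparsify a given $w$-CNF formula with $\nu$ variables.

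For each resulting formula, assign $\lceil\delta\nu\rceil$ variables to the follower and the others to the leader. The follower has one more variable $y_0$, which it minimizes. Each clause becomes the interaction constraint that $y_0$ plus the sum of its literals is at least 1. Then $k\le(c'/\delta)\,n_F$. Let $y^\circ$ have $y_0=1$ and all other entries 0. The formula is unsatisfiable if and only if $(x,y^\circ)\in G$ for every $x$.

Compute the reformulation in time $2^{\nu/2}\nu^{O(1)}$. For each of the at most $2^{(1-\delta)\nu}$ leader decisions, guess the auxiliary variables for $(x,y^\circ)$ and check the inequalities, in time nearly linear in the size. The total nondeterministic time is
$$2^{\eta\nu}\big(2^{\nu/2}+2^{(1-\delta)\nu+(1-\varepsilon)\delta\nu}\big)\nu^{O(1)}=2^{(1-\varepsilon\delta/2)\nu}\,\nu^{O(1)}.$$
The saving $\varepsilon\delta/2$ does not depend on $w$, which contradicts NSETH. □

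Since $W\le N_F\le2^{n_F}$, the same assumptions exclude sizes $O^*(N_F^{1-\varepsilon})$ and $O^*(W^{1-\varepsilon})$ for unrestricted $k$. Theorem 2 runs within the permitted time for a suitable $\alpha$. Under NSETH, the best exponent for such constructions therefore tends to 1 as $k/n_F\to\infty$, while it is at most $1/2+o(1)$ as $k/n_F\to0$.

## 6 Extension to the Pessimistic Setting

In the pessimistic problem of [20,27], the follower chooses an optimal response that maximizes $c_F^\top y$. A leader decision is admissible only if all optimal responses satisfy the $m_L$ constraints $Ax+By\le a$. The diagram-based model in [27] relaxes this last requirement. Our reformulations apply to any follower objective, so the standard lexicographic perturbation gives an exact model.

For an integer vector $g$, let $G^g$ be the set of optimal pairs for the follower objective $(1+\|g\|_1)\,d-g$. Let $A_i$ and $B_i$ denote the rows of $A$ and $B$, and let $L$ now include the leader's data.

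**Proposition 6** *The pessimistic problem has an exact single-level binary linear model within the size bounds of Theorems 1 and 2 and Corollary 1. The bound of Theorem 3 holds with $W$ replaced by its largest value over the follower objectives associated with $g=c_F,B_1,\dots,B_{m_L}$.*

*Proof* Distinct values of $d^\top y$ differ by at least 1, while values of $g^\top y$ differ by at most $\|g\|_1$. Hence $(x,y)\in G^g$ if and only if $y$ maximizes $g^\top y$ among the optimal responses to $x$. The pessimistic problem is therefore
$$\min\big\{c_L^\top x+c_F^\top y:\ (x,y)\in G^{c_F},\ \ (x,y^i)\in G^{B_i}\text{ and }A_ix+B_iy^i\le a_i\ \ \forall i\big\}.$$
We reformulate each of these $m_L+1$ sets separately. The parameters $k$, $N_L$, and $N_F$ do not depend on the follower's objective. □

## 7 Conclusions

We showed that an exact single-level model of a binary bilevel program need not contain the enumeration on which it is based. Up to polynomial factors, checksums reduce the size to the square root of the number of leader states, and to $2^{n/3}$ in general. With a fixed number of interaction constraints, the size is sublinear in the width of the smallest follower-first decision diagram. With at most two, it is the square root of that width, which is optimal for black-box reformulations.

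Two questions remain open. For fixed $k\ge3$, we have only placed the best black-box exponent of $W$ between $1/2$ and $1-1/(\lceil k/2\rceil+1)$. Moreover, our models add binary variables, whereas the uncontracted flow model of [27] adds only continuous ones. We do not know whether the same sizes can be reached with continuous auxiliary variables alone.
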